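\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Vol}{\mathrm{Vol}^{d-1}}
\newcommand{\Rem}{\mathit{Remainder}}

\title{A Short Proof of the Risk Expansion for\\ Interpolated Nearest Neighbor Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xing, Song and Cheng \cite{xsc} gave a variance-bias expansion, with explicit constants, for the risk of the nearest neighbor rule that weights each neighbor by its distance to the power $-\gamma$. We derive the regression and the classification expansions from a single pointwise limit theorem by dominated convergence. No rate of normal approximation is needed. The argument also extends the range of $\gamma$ from $[0,d/3)$ to $[0,d/2)$ and allows every $k$ with $k\to\infty$ and $k/n\to0$. The printed statement needs correction: it contains two misprints, presumes non-vanishing leading coefficients, and omits a contribution from the boundary of the support. We prove the corrected statement and determine exactly when the boundary contribution is negligible.
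\end{abstract}

\section{Introduction}

A predictor can fit noisy training data exactly and still be statistically efficient. Local averages with singular weights are among the simplest examples. Consistency of such an estimator was proved in \cite{dgk}, and minimax rates were obtained in \cite{bhm,brt}. For the interpolated nearest neighbors algorithm (interpolated-NN) of \cite{bhm}, Xing, Song and Cheng \cite[Theorem 4.1]{xsc} went on to compute the leading constants of the risk. As the interpolation level $\gamma$ moves away from zero, their variance constant grows quadratically while their bias constant falls linearly. This explains why a little interpolation improves on $k$-NN.

The only proof of this expansion that we know is the one in \cite{xsc}. It adapts the analysis of deterministic weights by Samworth \cite{sam}; see \cite{hps,cbs} for related expansions. For classification, it builds a tube of shrinking width around the decision boundary, applies the non-uniform Berry-Esseen theorem inside and outside the tube, bounds five remainder terms, and evaluates a Gaussian integral. For regression, it applies the Berry-Esseen theorem again to control the random sum of the weights. The third moments that this requires lead to the restriction $\gamma<d/3$.

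This paper shows that convergence in distribution is enough. After rescaling, the estimation error near a point $x$ converges to a random variable $G(x)$, and it has a bounded moment of some order $p>2$. The moment bound lets us pass to the limit under the integral that defines either risk. In both cases the limit is an integral of $\E G(x)^2$, over the support for regression and over the decision boundary for classification. The tube, its five remainder terms and the Gaussian integral all disappear, and Slutsky's lemma takes care of the sum of the weights.

Several ingredients come from earlier work. Conditioning on the $(k+1)$th distance to make the neighbors independent follows \cite{cd,bhm}. The Taylor expansion of the bias is the classical one \cite{mack,hps,sam}, also used in \cite{xsc}. The principle that the excess classification error is, to first order, the second moment of the displacement of the decision boundary appears in Tumer and Ghosh \cite{tg}. Using the contrast between the classes as a coordinate is familiar from parametric expansions of the excess risk (e.g., \cite{sm}).

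Apart from the shorter proof, we make two smaller contributions. First, the hypotheses on $\gamma$, on $k$ and on smoothness are weakened. Second, we account for test points near the boundary of the support, where the bias is of first order, as is well known for kernel regression \cite{gm}. Because of these points, the theorem as printed in \cite{xsc} fails for some distributions that satisfy its assumptions. We give a necessary and sufficient condition for their contribution to be negligible.

Section~\ref{sec:model} defines the algorithm and the two risks. Section~\ref{sec:main} states the theorem, explains its proof and compares it with the printed version. Section~\ref{sec:conclusion} concludes, and the complete proof is in the appendix.

\section{Interpolated Nearest Neighbors Algorithm}\label{sec:model}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)\in\mathbb{R}^d\times\mathbb{R}$. Put $\eta(x)=\E(Y|X=x)$ and $\sigma^2(x)=\mathrm{Var}(Y|X=x)$. For a test point $x$, let $(X^1,Y^1),\dots,(X^k,Y^k)$ be the $k$ observations nearest to $x$, listed in uniformly random order. Let $R_i=\|X^i-x\|$, and let $R_{k+1}$ be the distance to the $(k+1)$th nearest observation. The estimator is
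\[
\widehat\eta(x)=\sum_{i=1}^k W_iY^i,\qquad W_i=\frac{R_i^{-\gamma}}{\sum_{j=1}^kR_j^{-\gamma}}.
\]
In classification $Y\in\{0,1\}$, and the rule $\widehat g=1\{\widehat\eta>1/2\}$ is compared with the Bayes rule $g=1\{\eta>1/2\}$.

Write $f$ for the density of $X$, and set
\[
D(x)=\widehat\eta(x)-\eta(x),\qquad h(x)=\eta(x)-\tfrac12,\qquad \pi(x)=P(\widehat g(x)\neq g(x)).
\]
Disagreeing with $g$ at $x$ raises the error probability by $2|h(x)|$. The two risks are therefore
\begin{align}
\text{MSE}(k,n,\gamma)&=\E\,(\widehat\eta(X)-\eta(X))^2=\int \E D(x)^2\,f(x)\,dx,\label{eq:mse}\\
\text{Regret}(k,n,\gamma)&=P(\widehat g(X)\ne Y)-P(g(X)\ne Y)=\int 2|h(x)|\,\pi(x)f(x)\,dx.\label{eq:regret}
\end{align}

\section{Quantification of the Risk}\label{sec:main}

\subsection{Model Assumptions}

Dots denote derivatives. A function is called $C^m$ on a closed set if it extends to a $C^m$ function on a neighborhood of that set.
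\begin{enumerate}
\item[H.1] The support $\X\subset\mathbb{R}^d$ of $X$ is a compact $d$-dimensional manifold with $C^2$ boundary $\partial\X$.
\item[H.2] The density $f$ is positive and $C^1$ on $\X$. It is zero outside $\X$.
\item[H.3] For classification, $\eta$ is continuous on $\X$, the set $\cS=\{x\in\X:\eta(x)=1/2\}$ is non-empty, and $\eta$ is $C^2$ on an open subset $U_0$ of $\mathbb{R}^d$ containing $\cS$.
\item[H.4] For classification, $\dot\eta\ne0$ on $\cS$, and the restriction of $\eta$ to $\partial\X$ has non-zero gradient on $\cS\cap\partial\X$. (For $d=1$ this means that $\cS\cap\partial\X$ is empty.)
\item[H.5] For regression, $\eta$ is $C^2$ and $\sigma^2$ is continuous on $\X$.
\end{enumerate}
These are conditions A.1$'$--A.6$'$ of \cite{xsc} with fewer derivatives. That paper asks for two derivatives of $f$, two of $\sigma^2$, and four of $\eta$ near $\cS$. As in \cite{sam}, where the conditions originate, we understand the manifold to be smooth and $U_0$ to be a set on which $\eta$ is smooth.

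\subsection{Main Theorem}

Define
\[
a(x)=\frac{1}{d\,f(x)}\sum_{j=1}^d\Big[\dot\eta_j(x)\dot f_j(x)+\tfrac12\ddot\eta_{j,j}(x)f(x)\Big],\qquad
v_\gamma=\frac{(d-\gamma)^2}{d(d-2\gamma)},\qquad
b_\gamma=\frac{(d-\gamma)(d+2)}{(d+2-\gamma)\,d}.
\]
The neighborhood radius and the estimation error have the respective scales
\[
r=(k/n)^{1/d},\qquad \epsilon=k^{-1/2}+r^2 .
\]
Let $\partial_\nu\eta$ be the derivative of $\eta$ along the inward unit normal $\nu$ of $\partial\X$. Put $\Gamma=\partial\X$ for regression and $\Gamma=\cS\cap\partial\X$ for classification.

\begin{theorem}\label{thm:main}
Let $k\to\infty$ and $k/n\to0$, and let $0\le\gamma\le\gamma_0$ for a constant $\gamma_0<d/2$. For regression, assume H.1, H.2 and H.5, and write
\[
\mathrm{MSE}(k,n,\gamma)=\underbrace{\frac{v_\gamma}{k}\,\E\sigma^2(X)}_{Variance}
+\underbrace{b_\gamma^2\,\E\big[a^2(X)\,\E^2(R_1^2|X)\big]}_{Bias}+\Rem.
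\]
For classification, assume H.1--H.4, and write
\begin{align*}
\mathrm{Regret}(k,n,\gamma)={}&\underbrace{\frac{v_\gamma}{4k}\int_{\cS}\frac{f(x)}{\|\dot\eta(x)\|}\,d\Vol(x)}_{Variance}\\
&+\underbrace{b_\gamma^2\int_{\cS}\frac{f(x)a^2(x)}{\|\dot\eta(x)\|}\,\E^2(R_1^2|X=x)\,d\Vol(x)}_{Bias}+\Rem.
\end{align*}
In both problems the following hold.
\begin{enumerate}
\item[(i)] $\Rem=o(\epsilon^2)+O(r^3)$.
\item[(ii)] $\Rem=o(\epsilon^2)$ if
\begin{equation}\label{eq:cond}
k=o\big(n^{3/(d+3)}\big)\qquad\text{or}\qquad \partial_\nu\eta=0\text{ at every point of }\Gamma .
\end{equation}
If, in addition, neither $\sigma^2$ nor $a$ vanishes identically on $\X$ (on $\cS$, for classification), then $\Rem$ is $o(\mathrm{MSE})$ or $o(\mathrm{Regret})$, respectively.
\item[(iii)] If \eqref{eq:cond} fails, then $\Rem$ is neither $o(\epsilon^2)$ nor of smaller order than the risk. Both $\Rem$ and the risk have exact order $r^3$ along any subsequence on which $kr^3$ is bounded away from zero.
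\end{enumerate}
\end{theorem}

We describe the main steps here and give the proof in the appendix. The error $D(x)$ is a ratio of two averages of conditionally independent variables. The central limit theorem gives $D(x_n)/\epsilon\Rightarrow G(x)$ when $x_n$ tends to an interior point $x$. The denominator of the ratio is at least one, so a moment bound for the numerator is also one for $D(x)$. This settles regression.

For classification, use $t=h(x)/\epsilon$ as a coordinate across $\cS$. Up to ties, the rule $\widehat g$ disagrees with $g$ exactly when $t$ lies between $0$ and $-D(x)/\epsilon$. For every real number $G$,
\begin{equation}\label{eq:square}
\int_{\mathbb{R}}2|t|\,1\{t\text{ lies between }0\text{ and }-G\}\,dt=G^2 .
\end{equation}
So, in the limit, the Regret is the pointwise mean squared error integrated over $\cS$. Markov's inequality supplies the dominating function $|t|\min(1,|t|^{-p})$, which is integrable when $p>2$. The weights have a moment of such an order precisely when $\gamma<d/2$.

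\subsection{Relation to the Printed Statement}

Theorem 4.1 of \cite{xsc} assumes that $\gamma$ stays below $d/3$ and that $n^\delta\le k\le n^{1-4\delta/d}$ for some $\delta>0$. It asserts that the remainder is always of smaller order than the risk. Theorem~\ref{thm:main} covers all these $\gamma$ and $k$. It departs from the printed conclusion in three ways, each of which is needed.

\begin{remark}[Misprints]
In \cite{xsc}, the displayed formula for $a(x)$ has an extra factor $f(x)^{-2/d}$, which $\E(R_1^2|X=x)$ already contains. Also, the classification bias has $\E(R_1^2|X=x)$ in place of its square. Our versions agree with Steps 1 and 4 of the proof there. Rescaling $X$ leaves the risks and our leading terms unchanged, but it changes the printed bias terms.
\end{remark}

\begin{remark}[Boundary of the support]
By part (iii), the asserted remainder bound is false whenever \eqref{eq:cond} fails. For example, let $X$ be uniform on the unit ball, $\eta(x)=\|x\|^2$, $\sigma^2\equiv1$ and $k\asymp n^{4/(d+4)}$. The leading terms have order $n^{-4/(d+4)}$, while the MSE has order $n^{-3/(d+4)}$.

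In classification, \eqref{eq:cond} holds for all $k$ if $\cS$ does not meet $\partial\X$. The boundary also plays no role if, as in \cite{hps,sam}, the risk is measured over a compact region $\mathcal R$ in the interior of the support. For classification, suppose that $\Vol(\cS\cap\partial\mathcal R)=0$. Inserting $1_{\mathcal R}$ in the integrals of Sections~\ref{sec:reg} and~\ref{sec:cls} then gives both expansions on $\mathcal R$ with remainder $o(\epsilon^2)$, without \eqref{eq:cond}.
\end{remark}

\begin{remark}[Vanishing coefficients]
The remainder estimates in the proof of \cite{xsc} are on the scale $o(\epsilon^2)$. Turning them into a relative bound requires some non-degeneracy. In regression with uniform $X$, non-constant linear $\eta$ and $\sigma^2\equiv0$, both leading terms vanish but the MSE does not.

In classification, take $X$ uniform on $[-1,1]$, $\eta(x)=1/2+x/4+x^4/8$, $\gamma=0$ and $k=\lfloor n^{0.95}\rfloor$. Then $\cS=\{0\}$ and $a(0)=0$. The mean of $\eta$ over $[x-\rho,x+\rho]$ exceeds $\eta(x)$ by at least $\rho^4/40$. Since $R_{k+1}/r\to1$ in probability near $0$ and $k^{-1/2}=o(r^4)$, we get $\pi(x)\to1$ uniformly on $(-r^4/25,0)$. The Regret is thus at least of order $r^8$, which is much larger than $1/k$.
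\end{remark}

\section{Conclusion}\label{sec:conclusion}

Both risk expansions for interpolated-NN follow from the limit law of the pointwise error and one moment bound. The classification risk depends on that law only through its second moment, which is why the same constants $v_\gamma$ and $b_\gamma^2$ occur in the two problems. The expansions hold for all $\gamma$ below $d/2$, where $v_\gamma$ diverges. When they are used to compare interpolation levels at $k\asymp n^{4/(d+4)}$, either $\partial_\nu\eta$ should vanish on $\Gamma$ or the risk should be measured away from the boundary of the support.

\newpage
\appendix

\noindent
Section~\ref{sec:prelim} studies the error at one test point, and Section~\ref{sec:proof} integrates it. Throughout, $n$ is large, and $c,C$ are positive constants that depend only on the distribution and on $\gamma_0$. We fix $p>2$ with $p\gamma_0<d$. We use three textbook facts (see \cite{ct} for the last two).
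\begin{itemize}
\item \emph{Chernoff's bound.} A binomial variable with mean $m$ is at most $m/2$ with probability at most $e^{-m/8}$.
\item \emph{Marcinkiewicz-Zygmund inequality.} The average $\bar\xi$ of $k$ i.i.d.\ variables $\xi_i$ satisfies $\E|\sqrt k(\bar\xi-\E\xi_1)|^p\le C_p\E|\xi_1|^p$.
\item \emph{Lyapunov's central limit theorem.} If the law of $\xi_1$ varies with $k$, with $\E|\xi_1|^p$ bounded and $\mathrm{Var}(\xi_1)\to v\ge0$, then $\sqrt k(\bar\xi-\E\xi_1)\Rightarrow N(0,v)$.
\end{itemize}

\section{Preliminary Proposition}\label{sec:prelim}

\paragraph{Two reductions.}
We may assume that $Y$ is bounded. Indeed,
\[
\E D(x)^2=\E\Big[\sum_iW_i(\eta(X^i)-\eta(x))\Big]^2+\E\sum_iW_i^2\sigma^2(X^i)
\]
depends only on $f$, $\eta$ and $\sigma^2$. In regression we can therefore replace $Y$ by $\eta(X)\pm\sigma(X)$, with an independent fair sign.

To show that a quantity is $o(\epsilon^2)$, it suffices to consider subsequences along which $k^{-1/2}/\epsilon$ and $\gamma$ converge. Whenever we take limits, we thus assume that $k^{-1/2}/\epsilon\to\theta\in[0,1]$, so that $r^2/\epsilon\to1-\theta$. In limiting expressions, $\gamma$ stands for its limit.

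\paragraph{The radius.}
Let $B$ be the unit ball, $\omega_d$ its volume, and $R=R_{k+1}(x)$. By H.1 and H.2, there is $c_0>0$ such that $P(\|X-x\|\le\rho)\ge c_0\rho^d$ for all $x\in\X$ and $\rho\le\mathrm{diam}\,\X$. Put $K=(2/c_0)^{1/d}$.

The event $R>tr$ says that the binomial count of observations within distance $tr$ of $x$ is at most $k$. For $t\ge K$, either this event is impossible or the count has mean at least $c_0t^dk\ge2k$. If $x_n$ tends to an interior point $x$ of $\X$, then for each $t>0$ the count at $x_n$, divided by $k$, tends to $\omega_df(x)t^d$ in probability. Hence
\begin{equation}\label{eq:radius}
P(R>tr)\le e^{-c_0t^dk/8}\quad(t\ge K),\qquad
\frac{R_{k+1}(x_n)}{r}\overset{P}{\longrightarrow}\ell(x):=(\omega_df(x))^{-1/d}.
\end{equation}

\paragraph{The neighbors.}
Given $R=\rho$, the $k$ nearest observations are i.i.d., with the law of $(X,Y)$ conditioned on $\|X-x\|<\rho$. So $U_i=(X^i-x)/R$ has conditional density
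\[
q(u)=\frac{f(x+\rho u)}{\int_Bf(x+\rho u')\,du'}\le\frac{\max f}{c_0},\qquad u\in B.
\]
Put $w_i=\|U_i\|^{-\gamma}$ and $\xi_i=w_i(Y^i-\eta(x))$, and let bars denote averages over $i\le k$. Since $p\gamma_0<d$,
\begin{equation}\label{eq:ratio}
D(x)=\bar\xi/\bar w,\qquad \bar w\ge1,\qquad \E(w_1^p+|\xi_1|^p\mid R)\le C .
\end{equation}

\paragraph{The bias.}
Let $\X_0=\X$ for regression. For classification, let $\X_0\subset U_0$ be a compact neighborhood of $\cS$ in $\X$. Define
\[
\mu(x,\rho)=\E(\xi_1|R=\rho)=\int_B\|u\|^{-\gamma}\big(\eta(x+\rho u)-\eta(x)\big)q(u)\,du,\qquad
\beta(x)=\sup_{0<\rho\le Kr}|\mu(x,\rho)|.
\]
Suppose that $x\in\X_0$ and $x+\rho B\subset\X$. By Taylor's formula, with all coefficients evaluated at $x$,
\[
f(x+\rho u)\big(\eta(x+\rho u)-\eta(x)\big)=\rho f\,u^\top\dot\eta+\rho^2\,u^\top\big(\dot f\dot\eta^\top+\tfrac12f\ddot\eta\big)u+o(\rho^2).
\]
The first term is odd in $u$, and $\omega_d^{-1}\int_B\|u\|^{-\gamma}uu^\top du$ is the identity matrix divided by $d+2-\gamma$. Therefore, uniformly over such $x$ as $\rho\to0$,
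\begin{equation}\label{eq:bias}
\mu(x,\rho)=\frac{d}{d+2-\gamma}\,a(x)\rho^2+o(\rho^2).
\end{equation}

The leading terms in Theorem~\ref{thm:main} are integrals of
\[
Q(x)=v_\gamma\sigma^2(x)/k+b_\gamma^2\,a^2(x)\,\E^2(R_1^2|X=x).
\]
They equal $\int Qf\,dx$ for regression. For classification they equal $\int_\cS Qf\|\dot\eta\|^{-1}d\Vol$, because $\sigma^2=1/4$ on $\cS$.

\begin{proposition}\label{prop}
\begin{enumerate}
\item[(a)] For every $x\in\X$, we have $|D(x)|\le\beta(x)+k^{-1/2}Z$ for a random variable $Z\ge0$ with $\E Z^p\le C$. Also $Q\le C\epsilon^2$ on $\X_0$.
\item[(b)] If $x_n\in\X_0$ and $x_n\to x\notin\partial\X$, then $D(x_n)/\epsilon\Rightarrow G(x)$ and $Q(x)/\epsilon^2\to\E G(x)^2$, where
\[
G(x)\sim N\Big((1-\theta)\frac{d-\gamma}{d+2-\gamma}\,a(x)\ell(x)^2,\ \theta^2v_\gamma\sigma^2(x)\Big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By \eqref{eq:ratio}, $|D(x)|\le|\bar\xi|$ and $|\mu|\le C$. So we can take
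\[
Z=\sqrt k\,|\bar\xi-\mu(x,R)|+C\sqrt k\,1\{R>Kr\}.
\]
The first term has bounded $p$th moment by the Marcinkiewicz-Zygmund inequality, applied given $R$. So does the second, since $P(R>Kr)\le e^{-k/4}$. The tail bound in \eqref{eq:radius} also gives $\E(R/r)^4\le C$. As $R_1\le R$, this bounds $Q$.

(b) First condition on $R=\rho_n$, where $\rho_n/r\to\ell(x)$. Then $q\to1/\omega_d$ uniformly on $B$. Since $\omega_d^{-1}\int_B\|u\|^m du=d/(d+m)$ for $m>-d$, the conditional moments satisfy
\[
\E w_1\to\frac d{d-\gamma},\qquad \mathrm{Var}(\xi_1)\to\frac{d\,\sigma^2(x)}{d-2\gamma},\qquad \E\|U_1\|^2\to\frac d{d+2}.
\]
Write
\[
\frac{D(x_n)}{\epsilon}=\frac1{\bar w}\left[\frac{\mu(x_n,\rho_n)}{\epsilon}+\frac{k^{-1/2}}{\epsilon}\,\sqrt k\big(\bar\xi-\mu(x_n,\rho_n)\big)\right].
\]
By Chebyshev's inequality, $\bar w\to d/(d-\gamma)$ in probability. By \eqref{eq:bias}, the first term in the bracket tends to $(1-\theta)\,d\,a(x)\ell(x)^2/(d+2-\gamma)$. By Lyapunov's theorem, the second converges in law to $N(0,\theta^2d\,\sigma^2(x)/(d-2\gamma))$. Slutsky's lemma gives the conditional limit $G(x)$.

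This holds for every such sequence $\rho_n$, and $R/r\to\ell(x)$ in probability. Hence, for bounded continuous $\varphi$, we have $\E[\varphi(D(x_n)/\epsilon)|R]\to\E\varphi(G(x))$ in probability. Taking expectations removes the conditioning.

Finally, $(R/r)^2$ is uniformly integrable, so
\[
r^{-2}\,\E(R_1^2|X=x)=\E\big[(R/r)^2\,\E(\|U_1\|^2|R)\big]\to\frac{d}{d+2}\,\ell(x)^2 .
\]
Substituting this in $Q$ gives $Q(x)/\epsilon^2\to\E G(x)^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Let $s(x)$ be the distance from $x$ to $\partial\X$, and let $L=\{x\in\X:s(x)\le Kr\}$ be the boundary layer. For $A\subset\X$, write $I(A)$ for the integral \eqref{eq:mse} or \eqref{eq:regret} taken over $A$. By \eqref{eq:bias},
\begin{equation}\label{eq:beta}
\beta\le Cr^2\quad\text{on }\X_0\setminus L .
\end{equation}
Sections~\ref{sec:reg} and~\ref{sec:cls} prove the expansion in the form
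\begin{equation}\label{eq:core}
\Rem=I(L)+o(\epsilon^2).
\end{equation}
Section~\ref{sec:layer} then determines the size of $I(L)$.

\subsection{Regression}\label{sec:reg}

By \eqref{eq:beta} and Proposition~\ref{prop}(a), $\E|D(x)/\epsilon|^p\le C$ on $\X\setminus L$. Each interior point $x$ eventually lies outside $L$. Since $p>2$, Proposition~\ref{prop}(b) and uniform integrability give $\E D(x)^2/\epsilon^2\to\E G(x)^2$. By bounded convergence, $\epsilon^{-2}I(\X\setminus L)$ and $\epsilon^{-2}\int Qf\,dx$ both tend to $\int\E G(x)^2f(x)\,dx$. This proves \eqref{eq:core}.

\subsection{Classification}\label{sec:cls}

\textit{Step 1: domination.} Let $\delta\ge k^{-1/2}$. We claim that
\begin{equation}\label{eq:tail}
\beta(x)\le C\delta+\tfrac12|h(x)|\quad\Longrightarrow\quad\pi(x)\le C'\min\big\{1,(\delta/|h(x)|)^p\big\}.
\end{equation}
Indeed, $\widehat g(x)\ne g(x)$ forces $|h(x)|\le|D(x)|$. By Proposition~\ref{prop}(a), it then forces $|h(x)|/2\le\delta(C+Z)$, and Markov's inequality applies.

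On $\X\setminus\X_0$ the premise of \eqref{eq:tail} always holds, because $|h|\ge c$ there and $\sup\beta\to0$ by the uniform continuity of $\eta$. Together with \eqref{eq:beta}, this shows that \eqref{eq:tail} applies with $\delta=\epsilon$ on all of $\X\setminus L$. In particular, the points of $\X\setminus L$ outside any fixed neighborhood of $\cS$ contribute $O(\epsilon^p)=o(\epsilon^2)$.

\medskip\noindent
\textit{Step 2: change of variables.} Near each point of $\cS$, some partial derivative $\dot\eta_j$ is bounded away from zero. There $h$ and $y=(x_i)_{i\ne j}$ form a $C^1$ coordinate system. Write its inverse as $x=T(y,h)$. Then
\[
dx=\frac{dy\,dh}{|\dot\eta_j|},\qquad\text{and, on }\cS,\quad\frac{dy}{|\dot\eta_j|}=\frac{d\Vol}{\|\dot\eta\|}.
\]
(For $d=1$ there is no $y$, and $\mathrm{Vol}^0$ is counting measure.) Take a finite continuous partition of unity on a neighborhood of $\cS$, with each member $\chi$ compactly supported in one such chart. With $h=\epsilon t$, the contribution of $\chi$ to $\epsilon^{-2}I(\X\setminus L)$ is
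\begin{equation}\label{eq:chart}
\iint 2|t|\,\Big[\pi\,1_{\X\setminus L}\,\frac{\chi f}{|\dot\eta_j|}\Big]\big(T(y,\epsilon t)\big)\,dt\,dy ,
\end{equation}
where the integrand is zero outside the chart. Here $y$ ranges over a bounded set. By Step 1, the integrand is at most $C|t|\min(1,|t|^{-p})$, which is integrable.

\medskip\noindent
\textit{Step 3: the limit.} Fix $y$ and put $x=T(y,0)$. By H.4, $\cS\cap\partial\X$ is empty or a manifold of dimension $d-2$, so $x\notin\partial\X$ for almost every $y$. If $x\notin\X$, the integrand is eventually zero for each $t$.

If $x$ is an interior point, then $x_n=T(y,\epsilon t)$ tends to $x$ and eventually lies in $\X_0\setminus L$. We have $g(x_n)=1\{t>0\}$ and $\widehat g(x_n)=1\{t+D(x_n)/\epsilon>0\}$. By Proposition~\ref{prop}(b), for almost every $t$,
\[
\pi(x_n)\to P\big(t\text{ lies between }0\text{ and }-G(x)\big).
\]
By dominated convergence, Fubini's theorem and \eqref{eq:square}, the integral \eqref{eq:chart} tends to $\int_\cS\E G^2\,\chi f\|\dot\eta\|^{-1}d\Vol$. Summing over $\chi$ gives
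\[
\epsilon^{-2}I(\X\setminus L)\to\int_\cS\E G(x)^2\,\frac{f(x)}{\|\dot\eta(x)\|}\,d\Vol(x).
\]
By Proposition~\ref{prop} and bounded convergence, $\epsilon^{-2}\int_\cS Qf\|\dot\eta\|^{-1}d\Vol$ has the same limit. This proves \eqref{eq:core}.

\subsection{Effect of the Boundary Layer}\label{sec:layer}

\textit{Step 1: the bias in $L$.} For $x\in L$, let $\bar x$ be the nearest point of $\partial\X$, and let $\nu$ be the inward normal there. By H.1, $\bar x$, $\nu$ and the signed distance $s$ are $C^1$ functions of $x$ near $\partial\X$, and $L$ has volume $O(r)$. For $\tau\ge0$, put
\[
B_\tau=\{u\in B:u^\top\nu>-\tau\},\qquad \psi(\tau)=\frac1{|B_\tau|}\int_{B_\tau}\|u\|^{-\gamma}\,u^\top\nu\,du ,
\]
where $|\cdot|$ denotes volume. The part $|u^\top\nu|<\tau$ of the integral cancels. So $\psi$ is bounded, $\psi=0$ on $[1,\infty)$, and $\psi\ge c$ on $[0,1/2]$. We claim that, uniformly over $x\in L\cap\X_0$ and $\rho\le Kr$,
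\begin{equation}\label{eq:layer}
\mu(x,\rho)=\rho\,\psi(\tau)\,\partial_\nu\eta(\bar x)+O(r^2),\qquad\tau=s(x)/\rho .
\end{equation}

For $\tau\ge1$ this follows from \eqref{eq:bias}. For $\tau<1$, let $\Omega=\{u\in B:x+\rho u\in\X\}$. A first-order expansion gives
\[
\mu(x,\rho)=\frac{\rho}{|\Omega|}\int_\Omega\|u\|^{-\gamma}\,u^\top\dot\eta(\bar x)\,du+O(r^2).
\]
Within distance $2\rho$ of $\bar x$, the boundary is $O(\rho^2)$ away from its tangent plane. Hence $\Omega$ and $B_\tau$ differ only inside the slab $\{u\in B:|u^\top\nu+\tau|\le C\rho\}$. The integral of $1+\|u\|^{1-\gamma}$ over this slab is $O(\rho)$. This is clear for $\gamma\le1$. For $\gamma>1$, bound $\|u\|$ below by the length of its component orthogonal to $\nu$, and use $\gamma_0-1<d-1$. We may thus replace $\Omega$ by $B_\tau$. The tangential part of $\dot\eta(\bar x)$ then cancels by symmetry, which proves \eqref{eq:layer}.

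\medskip\noindent
\textit{Step 2: parts (i) and (ii).} Let $\delta=\epsilon$ if $\partial_\nu\eta=0$ on $\Gamma$, and let $\delta=k^{-1/2}+r$ otherwise. We show that
\begin{equation}\label{eq:upper}
I(L)=O(r\delta^2).
\end{equation}
For regression, \eqref{eq:layer} gives $\beta\le C\delta$ on $L$. So $\E D(x)^2\le C\delta^2$ there, and \eqref{eq:upper} follows.

For classification, H.4 shows that $h$ and $s$ are two members of a $C^1$ coordinate system on a small box around each point of $\Gamma$. Finitely many boxes cover $\Gamma$, and $|h|\ge c$ on the rest of $L$. We check the premise of \eqref{eq:tail} on $L\cap\X_0$. If $\delta=k^{-1/2}+r$, it is immediate from \eqref{eq:layer}. If $\partial_\nu\eta=0$ on $\Gamma$, the Lipschitz function $x\mapsto\partial_\nu\eta(\bar x)$ vanishes where $h=s=0$, so its modulus is at most $C(|h|+s)$. Then \eqref{eq:layer} gives $\beta\le Cr|h|+Cr^2$, which suffices. Hence \eqref{eq:tail} applies on all of $L$. Integrating in these coordinates, with $0\le s\le Kr$, we obtain
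\[
I(L)\le Cr\int_{\mathbb{R}}|t|\min\{1,(\delta/|t|)^p\}\,dt+Cr\delta^p=O(r\delta^2).
\]

Since $r/k=o(\epsilon^2)$, \eqref{eq:core} and \eqref{eq:upper} give (i). They also give $\Rem=o(\epsilon^2)$ under \eqref{eq:cond}, because $k=o(n^{3/(d+3)})$ is equivalent to $r^3=o(1/k)$. If neither $\sigma^2$ nor $a$ vanishes identically, the limiting integrals of $\E G^2$ in Sections~\ref{sec:reg} and~\ref{sec:cls} are positive for every $\theta\in[0,1]$. The risk is then at least $c\epsilon^2$, which completes (ii).

\medskip\noindent
\textit{Step 3: part (iii).} If \eqref{eq:cond} fails, there is a subsequence on which $kr^3$ is bounded away from zero. Along any such subsequence, $k^{-1/2}=o(r)$ and $\epsilon^2=O(r^3)$. By (i), the risk and $\Rem$ are $O(r^3)$. By \eqref{eq:core}, it remains to show that $I(L)\ge cr^3$.

There is also a point $z\in\Gamma$ with $\partial_\nu\eta(z)\ne0$. We take this derivative to be positive, the other sign being symmetric. Choose $c_1\in(0,K)$ with $\omega_dc_1^d\max f\le1/4$. Markov's inequality for the binomial count gives $P(R\le c_1r)\le1/4$.

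Consider the points $x\in\X$ in a small fixed neighborhood of $z$ with $s(x)\le c_1r/2$. By \eqref{eq:layer}, $\mu(x,R)\ge cr$ on the event $c_1r<R\le Kr$, which has probability at least $3/4-o(1)$. By \eqref{eq:ratio}, $\E(\bar\xi-\mu(x,R))^2\le C/k=o(r^2)$, and $P(\bar w>C)\le1/4$ for a large $C$. Hence there is $c_2>0$ such that
\[
P(D(x)\ge c_2r)\ge1/3\quad\text{at all these points.}
\]
For regression, these points have volume at least $cr$, so $I(L)\ge cr^3$. For classification, keep those with $-c_2r<h(x)<-c_2r/2$. The coordinates of Step 2 show that they have volume at least $cr^2$. At each of them $\pi(x)\ge1/3$ and $2|h(x)|\ge c_2r$, so again $I(L)\ge cr^3$. \qed

\end{document}
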